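# Double Machine Learning for Conditional Moment Restrictions: A Short Proof, a Counterexample and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Shao, Soleymani, Quinzan and Kwiatkowska (2025) states that their estimator for conditional moment restrictions, DML-CMR, is asymptotically normal at rate $N^{-1/2}$. We prove the theorem as stated in three lines. The proof also shows that the statement is vacuous, because the Jacobian that it assumes to be nonsingular is always zero. The intended guarantee is false. For every $\alpha\in(1/4,1/2)$, we give a well-identified linear model that meets all the other hypotheses and in which the error of DML-CMR is at least of order $N^{-\alpha}$. We then recover the intended conclusion by adding a classical instrumental variable step to the estimator. For smooth, identified models, this corrected theorem has an elementary proof and needs only a consistent first stage, in place of the rate $o(N^{-1/4})$.

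## 1 Introduction

A *conditional moment restriction* (CMR) specifies an unknown function $f_0$ through random variables $X\in\mathcal X\subseteq\mathbb R^d$, $C\in\mathcal C\subseteq\mathbb R^p$ and $Y\in\mathbb R$ by the equation

$$\mathbb E[Y-f_0(X)\mid C]=0. \tag{P}$$

Instrumental variable (IV) regression and proximal causal learning both take this form.

The DML-CMR estimator of Shao et al. (2025) first learns $\mathbb E[Y\mid C]$ and the law of $X$ given $C$. It then minimises a cross-fitted estimate of

$$Q(\theta)=\mathbb E\big[\mathbb E[Y-f_\theta(X)\mid C]^2\big]$$

over a parametric family. Their main theorem asserts $\sqrt N$-asymptotic normality. Its proof combines localised empirical process bounds with a check of six conditions for a general theorem on *double/debiased machine learning* (DML) of Chernozhukov et al. (2018).

One hypothesis of the theorem is that the derivative of $Q$ at the true parameter is nonsingular. But the true parameter is an interior minimum of $Q$, so this derivative vanishes. That observation proves the theorem and also deprives it of content. We therefore go on to determine what holds under a hypothesis that can be satisfied. Our contributions are as follows.

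- We prove the theorem exactly as stated, using only the definition of a derivative (Theorem 2).
- We show that the $N^{-1/2}$ rate fails for DML-CMR if the impossible hypothesis is dropped, or replaced by a positive definite Hessian (Theorem 3).
- We give a short, self-contained proof of the intended conclusion for a corrected estimator with the same first stage (Theorem 8). This result changes the estimator and assumes explicit smoothness in $\theta$.
- We show that, in the same smooth setting, unmodified DML-CMR inherits the rate $o(N^{-1/4})$ of its first stage (Proposition 10). The exponent $1/4$ cannot be raised.

## 2 Related Works

### 2.1 Conditional Moment Restrictions

Our correction is classical. The conditional mean of the gradient of $f_\theta$ is the optimal instrument under homoskedasticity (Amemiya, 1977; Chamberlain, 1987), and Newey (1990) showed that it may be estimated nonparametrically. Belloni et al. (2012) weakened the first-stage requirements by sample splitting.

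The closest precursor of Theorem 8 is Chen, Chen and Lewis (2020). They give an elementary proof that mean-square consistency of a split-sample instrument suffices in linear IV models, and our argument adapts theirs to nonlinear models. In such models the estimating equation can have spurious roots (Domínguez and Lobato, 2004). We handle these by the textbook device of taking the root nearest to a consistent pilot estimate (see van der Vaart, 1998, Chapter 5).

Minimising an estimate of $Q$ can achieve the rate $N^{-1/2}$ for particular first stages, such as the series projections of Ai and Chen (2003). For general first stages, Ghassami, Robins and Rotnitzky (2025) point out that plug-in objectives are sensitive to first-stage error, and they construct a debiased objective. Theorem 3 exhibits this familiar kind of bias within the setting of Shao et al.

### 2.2 Double Machine Learning

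Chernozhukov et al. (2018) impose Neyman orthogonality on an estimating equation. For an estimator that minimises a loss, the corresponding requirement concerns the *gradient* of the loss (Foster and Syrgkanis, 2023). Shao et al. (2024, 2025) instead verify orthogonality of the loss itself.

The later thesis of Shao (2026, Appendix A.2) argues for the $N^{-1/2}$ rate through a variant of Lemma 6.3 of Chernozhukov et al. Our statements refer to the 2025 paper. We are not aware of an earlier record of the vanishing Jacobian or of a counterexample.

## 3 Preliminaries

### Notations

We write $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|_2$ for the population $L^2$ norm with fitted functions held fixed. The data $(Y_i,X_i,C_i)_{i\le N}$ are i.i.d. They are split, independently of their values, into a fixed number $K\ge2$ of folds $I_k$ of size $n=N/K$. The average over $I_k$ is $\widehat{\mathbb E}_k$, and $\|h\|_{(k)}^2=\widehat{\mathbb E}_k|h|^2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants independent of $N$. Suprema and choices of minimisers or roots are assumed measurable.

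### 3.1 Conditional Moment Restrictions

Let $F_0$ be the conditional law of $X$ given $C$. Put

$$s_0(c)=\mathbb E[Y\mid C=c],\qquad g_0(h,c)=\int h(x)\,F_0(dx\mid c).$$

We abbreviate $g_0(h,\cdot)$ to $g_0(h)$, so that (P) reads $s_0=g_0(f_0)$. The standing assumptions of Shao et al. are the following.

**Assumption 1 (Parameterised, realisable and bounded).** We have $f_0=f_{\theta_0}$ for an interior point $\theta_0$ of a compact set $\Theta\subset\mathbb R^{d_\theta}$. The first-stage classes $\mathcal S$ and $\mathcal P$ contain $s_0$ and $F_0$, respectively. The variable $Y$, every $s\in\mathcal S$ and every $f_\theta$ with $\theta\in\Theta$ are bounded in absolute value by $B$.

### 3.2 Double Machine Learning

From the data outside $I_k$, learn $\hat s_k\in\mathcal S$ and a conditional law $\hat F_k\in\mathcal P$. Set $\hat g_k(h,c)=\int h(x)\hat F_k(dx\mid c)$. DML-CMR uses the score $\psi=(s(C)-g(f_\theta,C))^2$ and returns

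$$\hat\theta\in\arg\min_{\theta\in\Theta}\ \frac1K\sum_{k=1}^K q_k(\theta)^2,\qquad q_k(\theta)=\|\hat s_k-\hat g_k(f_\theta)\|_{(k)}. \tag{1}$$

At the true nuisance functions, the expected score is $Q(\theta)=\|s_0-g_0(f_\theta)\|_2^2$.

The size of a first-stage class $\mathcal H$ with true element $h_0$ is measured through its star hull $\mathcal H^*=\{\gamma(h-h_0):h\in\mathcal H,\ \gamma\in[0,1]\}$. Given the $m=N-n$ training points $Z_i$ and independent standard Gaussians $w_i$, let

$$G(\delta)=\mathbb E_w\sup\Big\{\frac1m\sum_i w_ih(Z_i)\ :\ h\in\mathcal H^*,\ \frac1m\sum_i h(Z_i)^2\le\delta^2\Big\}.$$

The *critical radius* is $\delta_N=\inf\{\delta>0:G(\delta)\le\delta^2/2\}$.

## 4 Solving CMRs with DML

We begin with the theorem as stated and the obstacle to its intended meaning. We then correct the score and analyse the resulting estimator. The proofs are collected in Appendix A.

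### 4.1 The Squared Score

The following is the main theorem of Shao et al. (2025, Section 4.3).

**Theorem 2 (Convergence of DML-CMR, as stated).** *Suppose that (P) and Assumption 1 hold, that both first-stage critical radii are $o(N^{-1/4})$, and that $J_0=\partial_\theta Q(\theta_0)$ has singular values in $[c_0,c_1]$ with $c_0>0$. Then $\hat\theta$ concentrates in an $N^{-1/2}$ neighbourhood of $\theta_0$, is asymptotically linear, and satisfies*

$$\sqrt N(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N\big(0,\ J_0^{-1}\mathbb E[\psi_0\psi_0^\top]J_0^{-\top}\big),$$

*where $\psi_0$ is the score at $(\theta_0,s_0,g_0)$.*

The source abbreviates the hypothesis on $J_0$ to "bounded singular values". The lower bound $c_0>0$ is spelled out in its condition (d), and its variance formula requires it.

The proof, in Appendix A.1, shows that $J_0=0$, so **no model satisfies the hypotheses**. Moreover $\psi_0=0$ almost surely, so the source's condition (e), that the score has positive variance, also fails in every model.

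One might hope that only the hypothesis on $J_0$ and the variance formula need changing. The next result rules this out.

**Theorem 3 (Failure of the $N^{-1/2}$ rate).** *For every $\alpha\in(1/4,1/2)$ there are a distribution and classes $\mathcal S,\mathcal P$, none depending on $N$, with the following properties.*

*(a) Equation (P) and Assumption 1 hold with $f_\theta(x)=\theta x$, $\theta_0=0$ and $Q(\theta)=\theta^2$.*

*(b) Both critical radii are $o_P(N^{-1/4})$. We have $\hat g_k=g_0$, and the exact least squares fit over $\mathcal S$ satisfies $\|\hat s_k-s_0\|_2=o_P(N^{-1/4})$.*

*(c) For some $c>0$, $\mathbb P(\hat\theta-\theta_0\ge cN^{-\alpha})\to1$. In particular, $\sqrt N(\hat\theta-\theta_0)\to\infty$ in probability.*

In this example $\|f_{\hat\theta}-f_0\|_2$ is a constant multiple of $|\hat\theta-\theta_0|$. Hence the $N^{-1/2}$ rate also fails for the estimated function.

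### 4.2 Neyman Orthogonal Score

We replace the hypothesis on $J_0$ by the following assumption, which the example of Theorem 3 satisfies.

**Assumption 4 (Smooth and identified).**

(a) On an open convex set $U\supset\Theta$, each map $\theta\mapsto f_\theta(x)$ has a continuous gradient $\dot f_\theta(x)$. For all $x\in\mathcal X$ and $\theta\in U$,

$$|\dot f_\theta(x)|\le L,\qquad |\dot f_\theta(x)-\dot f_{\theta_0}(x)|\le\omega(|\theta-\theta_0|),$$

where $\omega$ is nondecreasing and $\omega(r)\to0$ as $r\to0$.

(b) The only zero of $Q$ in $\Theta$ is $\theta_0$. With $a_0=g_0(\dot f_{\theta_0})$, the matrix $H=\mathbb E[a_0(C)a_0(C)^\top]$ is nonsingular.

The cause of the bias is now visible. Perturbing $s_0$ to $s_0+rh$ changes the gradient of the expected squared score at $\theta_0$ by $-2r\,\mathbb E[a_0(C)h(C)]$, which is of first order in $r$.

We use instead the IV score

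$$\varphi(\theta,a)=a(C)\,\big(Y-f_\theta(X)\big).$$

By (P), $\mathbb E[\varphi(\theta_0,a)]=0$ for every bounded $a$, so this score is Neyman orthogonal. Its Jacobian at $(\theta_0,a_0)$ is $J=-H$, by conditioning on $C$.

### 4.3 A DML Estimator for Solving CMRs

The corrected estimator reuses $\hat s_k$ and $\hat g_k$, and trains no further nuisance model.

> **Algorithm 1: DML-CMR with an IV step**
>
> For each fold $k$:
> 1. Compute the pilot estimate $\bar\theta_k\in\arg\min_{\theta\in\Theta}q_k(\theta)$.
> 2. Form the instrument $\hat a_k=\hat g_k(\dot f_{\bar\theta_k})$.
> 3. Let $\tilde\theta_k$ be a zero in $\Theta$ of $\Psi_k(\theta)=\widehat{\mathbb E}_k[\varphi(\theta,\hat a_k)]$ nearest to $\bar\theta_k$. If there is no zero, set $\tilde\theta_k=\bar\theta_k$.
>
> Return $\tilde\theta=K^{-1}\sum_k\tilde\theta_k$.

The function $q_k$ involves fold $k$ only through its values $C_i$. We break ties in step 1 using $q_k$ alone, so the same is true of $\bar\theta_k$ and $\hat a_k$. The residuals in fold $k$ therefore remain centred given the fitted instrument, and a single variance calculation controls the effect of the first stage.

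### 4.4 Theoretical Analysis

We need the following condition on the first stage.

**Condition 5 (Consistency).** For each $k$ and each fixed $\theta\in\Theta$,

$$\|\hat s_k-s_0\|_2+\|\hat g_k(f_\theta)-g_0(f_\theta)\|_2=o_P(1).$$

This is weaker than the $o(N^{-1/4})$ requirement in the source's condition (f). Since no rate is needed, it follows from a critical radius hypothesis without any localisation argument.

**Lemma 6 (Convergence of nuisance parameters).** *Let $\mathcal H$ be a class of functions bounded by $B$, and let $h_0\in\mathcal H$ minimise the finite risk $R(h)=\mathbb E[\ell(h(Z),Z)]$, where $\ell$ is $\Lambda$-Lipschitz in its first argument. If $\delta_N=o_P(1)$, then an empirical risk minimiser $\hat h$ satisfies $R(\hat h)-R(h_0)=o_P(1)$.*

For least squares, the excess risk equals $\|\hat s_k-s_0\|_2^2$. For conditional densities,

$$\|\hat g_k(f_\theta)-g_0(f_\theta)\|_2^2\le B^2\,\mathbb E_C\Big[\Big(\int|\hat F_k(x\mid C)-F_0(x\mid C)|\,dx\Big)^2\Big].$$

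So Condition 5 follows whenever the excess risk of the density loss dominates a positive multiple of this expectation. The source's appendix likewise assumes a Lipschitz loss and a curvature bound. By Pinsker's inequality, one example is the log loss over densities bounded above and away from zero.

The next lemma shows that the squared score is adequate for the pilot.

**Lemma 7 (Pilot and instrument).** *Under (P), Assumptions 1 and 4, and Condition 5, both $\bar\theta_k$ and $\hat\theta$ tend to $\theta_0$ in probability. Moreover, $\|\hat g_k(\dot f_{\theta_0})-a_0\|_{(k)}$ and $\|\hat a_k-a_0\|_{(k)}$ are $o_P(1)$.*

We can now state the corrected theorem. Write $\varepsilon=Y-f_0(X)$.

**Theorem 8 (Convergence of the corrected estimator).** *Under (P), Assumptions 1 and 4, and Condition 5,*

$$\sqrt N(\tilde\theta-\theta_0)=\frac1{\sqrt N}\sum_{i=1}^N H^{-1}a_0(C_i)\,\varepsilon_i+o_P(1)\ \xrightarrow{d}\ \mathcal N(0,\Sigma),$$

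*where $\Sigma=J^{-1}\,\mathbb E[\varphi(\theta_0,a_0)\varphi(\theta_0,a_0)^\top]\,J^{-\top}$.*

This is the conclusion of Theorem 2, with $\tilde\theta$ and $\varphi$ in place of $\hat\theta$ and $\psi$. It gives the corresponding bound for the estimated function.

**Corollary 9.** *Under the same hypotheses, for each $\zeta\in(0,1]$ and all sufficiently large $N$, with probability at least $1-\zeta$,*

$$\|f_{\tilde\theta}-f_0\|_2\le L\sqrt{\frac{2(1+\operatorname{tr}\Sigma)\ln(4d_\theta/\zeta)}{N}}.$$

For the unmodified estimator, the following guarantee remains.

**Proposition 10 (Rate of DML-CMR).** *Under the same hypotheses, suppose that $\|\hat s_k-s_0\|_2+\|\hat g_k(f_0)-g_0(f_0)\|_2=O_P(r_N)$ for each $k$. Then $|\hat\theta-\theta_0|=O_P(r_N)$. The same holds with $o_P$ in place of $O_P$.*

Thus first-stage errors of order $o_P(N^{-1/4})$ give DML-CMR an error of order $o_P(N^{-1/4})$. By Theorem 3, no larger exponent can be guaranteed.

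### 4.5 Identifiability and Ill-posedness

Assumption 4(a) gives $Q(\theta_0+u)=u^\top Hu+o(|u|^2)$. By continuity and compactness, Assumption 4(b) is then equivalent to

$$Q(\theta)\ge c\,|\theta-\theta_0|^2\quad\text{on }\Theta,\text{ for some }c>0.$$

This is the quadratic counterpart of the source's condition (d), which asks for linear growth. It is also the inequality through which Shao et al. bound the ill-posedness, and their argument carries over:

$$\sup_{\theta\ne\theta_0}\frac{\|f_\theta-f_0\|_2}{\sqrt{Q(\theta)}}\le\frac L{\sqrt c}.$$

## 5 Conclusion

The convergence theorem for DML-CMR holds as stated because its hypotheses are contradictory. Under a natural identification condition, the estimator can be polynomially slower than $N^{-1/2}$. Its squared score still yields a consistent pilot, and an IV step then gives $\sqrt N$-asymptotic normality from any consistent first stage. These results concern the asymptotic theory for parametric $f_0$ and do not bear on the experiments of Shao et al.

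## Appendix A. Proofs

### A.1 The Theorem as Stated

**Proof of Theorem 2.** We have $Q\ge0$, and $Q(\theta_0)=0$ by (P). As $\theta_0$ is interior, $J_0v=\lim_{t\downarrow0}Q(\theta_0+tv)/t\ge0$ for every $v$. Applying this to $v$ and $-v$ gives $J_0=0$, contradicting $c_0>0$. The hypotheses are never met, so the implication holds. ∎

### A.2 The Counterexample

**Proof of Theorem 3.** Define $\beta\in(1,2)$ by $\alpha=\frac34-\frac1{2\beta}$. Let $\mathbb P(C=j)=p_j\propto j^{-\beta}$ for $j=1,2,\dots$. Let $X$ be uniform on $[0,2]$ and independent of $C$, and let $Y=\operatorname{sign}(X-1)$. Take

$$\Theta=[-1,1],\qquad \mathcal P=\{F_0\},\qquad \mathcal S=\{s:\ 0\le s(j)\le\sqrt{p_j}\ \text{ for all }j\}.$$

Then $s_0=0$ and $\hat g_k(f_\theta)=g_0(f_\theta)=\theta$. This gives (a) with $B=2$. Assumption 4 holds with $L=2$, $\omega=0$ and $H=1$.

Put $M=\lceil N^{1/(2\beta)}\rceil$. Then

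$$M=o(\sqrt N),\qquad p_j\asymp N^{-1/2}\ \ (M\le j\le2M),\qquad \sum_{j>M}p_j\lesssim \frac M{\sqrt N}. \tag{2}$$

Fix a fold $k$. Let $n_j$ count the training points with $C_i=j$, and let $\bar Y_j$ be their mean response. Least squares separates over $j$. If $n_j>0$, then $\hat s_k(j)$ is the point of $[0,\sqrt{p_j}]$ nearest to $\bar Y_j$. Otherwise it is any point of that interval.

*Part (b).* The singleton $\mathcal P$ has critical radius zero. For $\mathcal S^*=\mathcal S$, group the training sum by the value of $C_i$:

$$\frac1m\sum_iw_ih(C_i)=\frac1m\sum_j\sqrt{n_j}\,h(j)\,W_j.$$

Here the $W_j$ are standard Gaussian given the data. Apply Cauchy–Schwarz to the terms $j\le M$, and the bound $h(j)\le\sqrt{p_j}$ to the rest. This gives

$$G(\delta)\le\delta\sqrt{M/m}+T,\qquad T=\frac1m\sum_{j>M}\sqrt{n_jp_j}.$$

By Jensen's inequality and (2), $\mathbb ET\le m^{-1/2}\sum_{j>M}p_j\lesssim M/N$. Hence

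$$\delta_N\le\max\{4\sqrt{M/m},\,2\sqrt T\}=O_P(\sqrt{M/N})=o_P(N^{-1/4}).$$

If the definition of $G$ also averages over the data, replace $T$ by $\mathbb ET$ to obtain a deterministic $o(N^{-1/4})$ bound.

Next, $\mathbb E[\hat s_k(j)^2\mid n_j]\le1/\max(n_j,1)\le2/(n_j+1)$. Since $n_j$ is binomial, $\mathbb E[1/(n_j+1)]\le1/(mp_j)$. Therefore

$$\mathbb E\|\hat s_k-s_0\|_2^2\le\frac{2M}m+\sum_{j>M}p_j^2\lesssim\frac MN=o(N^{-1/2}),$$

and Markov's inequality completes (b).

*Part (c).* The minimiser in (1) is the average of the values $\hat s_l(C_i)$ over all $l\le K$ and $i\in I_l$, since these values lie in $[0,1]$. Let $n_j'$ count the points of $I_k$ with $C_i=j$. Dropping nonnegative terms gives

$$\hat\theta\ge\frac1N\sum_{M<j\le2M}n_j'\,\hat s_k(j).$$

For these $j$, the $2M$ counts $n_j,n_j'$ are binomial with means of order $\sqrt N$. By Chebyshev's inequality and a union bound, all are within a factor of two of their means with probability $1-O(M/\sqrt N)\to1$.

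Condition on values of the $C_i$ for which this holds. The $\bar Y_j$ are then independent averages of $n_j\asymp\sqrt N$ fair signs. A standard Gaussian exceeds $1$ with probability greater than $1/7$. So, by the central limit theorem, for large $N$ each event $\{\bar Y_j\ge n_j^{-1/2}\}$ has probability at least $1/7$.

By Chebyshev's inequality, at least $M/8$ of these events occur with probability $1-O(1/M)$. For each one that occurs, $\hat s_k(j)\ge\min(n_j^{-1/2},\sqrt{p_j})\gtrsim N^{-1/4}$. Thus, with probability tending to one,

$$\hat\theta\gtrsim N^{-1}\cdot M\cdot N^{1/2}\cdot N^{-1/4}\ge N^{-\alpha}.\qquad∎$$

### A.3 $N^{-1/2}$ Convergence Rate Guarantees

We use the conditional form of Markov's inequality: if a nonnegative variable has a conditional expectation that is $o_P(r_N)$ or $O_P(r_N)$, then so is the variable. In particular, conditioning on the training data shows that Condition 5 also holds with $\|\cdot\|_{(k)}$ in place of $\|\cdot\|_2$.

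**Proof of Lemma 7.** For each $\theta$, Condition 5 and the law of large numbers give $q_k(\theta)\to\sqrt{Q(\theta)}$ in probability. Both functions are $L$-Lipschitz, because $\hat g_k$ and $g_0$ are averages. Passing to finite nets of $\Theta$ makes the convergence uniform. Hence

$$\sqrt{Q(\bar\theta_k)}\le q_k(\bar\theta_k)+o_P(1)\le q_k(\theta_0)+o_P(1)=o_P(1).$$

As $Q$ is continuous on the compact set $\Theta$ and vanishes only at $\theta_0$, we get $\bar\theta_k\to\theta_0$ in probability. The same argument, applied to $(K^{-1}\sum_kq_k^2)^{1/2}$, covers $\hat\theta$.

Fix a coordinate $j$ and a small $t>0$. The difference quotient $D=(f_{\theta_0+te_j}-f_0)/t$ is uniformly within $\omega(t)$ of $\partial_jf_{\theta_0}$. By Condition 5 and linearity,

$$\|(\hat g_k-g_0)(\partial_jf_{\theta_0})\|_{(k)}\le2\omega(t)+\|(\hat g_k-g_0)(D)\|_{(k)}=2\omega(t)+o_P(1).$$

Since $t$ can be arbitrarily small, the left side is $o_P(1)$. Finally, $|\hat a_k-\hat g_k(\dot f_{\theta_0})|\le\omega(|\bar\theta_k-\theta_0|)=o_P(1)$, uniformly on $\mathcal C$. ∎

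**Proof of Theorem 8.** Fix $k$.

*The value at $\theta_0$.* Let $\mathcal A$ be generated by the fitted first stage and $(C_i)_{i\in I_k}$. Given $\mathcal A$, the vectors $\hat a_k(C_i)$, $i\in I_k$, are fixed. The corresponding $\varepsilon_i$ are independent, bounded by $2B$, and centred by (P). By Lemma 7,

$$\mathbb E\Big[n\,\big|\widehat{\mathbb E}_k[(\hat a_k-a_0)\varepsilon]\big|^2\ \Big|\ \mathcal A\Big]\le4B^2\|\hat a_k-a_0\|_{(k)}^2=o_P(1).$$

Consequently,

$$\Psi_k(\theta_0)=\widehat{\mathbb E}_k[a_0\varepsilon]+o_P(n^{-1/2})=O_P(n^{-1/2}). \tag{3}$$

*The derivative.* We have $\partial_\theta\Psi_k(\theta)=-\widehat{\mathbb E}_k[\hat a_k\dot f_\theta^\top]$ and $|\hat a_k|\le L$. Therefore

$$|\partial_\theta\Psi_k(\theta)+H|\le L\,\omega(|\theta-\theta_0|)+L\|\hat a_k-a_0\|_{(k)}+\big|\widehat{\mathbb E}_k[a_0\dot f_{\theta_0}^\top]-H\big|. \tag{4}$$

The last two terms do not depend on $\theta$. They are $o_P(1)$ by Lemma 7 and the law of large numbers, since $\mathbb E[a_0\dot f_{\theta_0}^\top]=H$.

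*The root.* Consider the map $\theta\mapsto\theta+H^{-1}\Psi_k(\theta)$ on the closed ball of radius $n^{-1/4}$ about $\theta_0$, which lies in $\Theta$ for large $n$. By (3) and (4), with probability tending to one, this map is $\frac12$-Lipschitz and moves the centre by at most half the radius. It is then a contraction of the ball into itself, so $\Psi_k$ has a zero in the ball.

The zero nearest to $\bar\theta_k$ is at least as close to $\bar\theta_k$ as this one. Hence

$$|\tilde\theta_k-\theta_0|\le2|\bar\theta_k-\theta_0|+n^{-1/4}=o_P(1).$$

*The expansion.* Integrate $\partial_\theta\Psi_k$ along the segment from $\theta_0$ to $\tilde\theta_k$ and use (4). With probability tending to one,

$$0=\Psi_k(\tilde\theta_k)=\Psi_k(\theta_0)-(H+o_P(1))(\tilde\theta_k-\theta_0).$$

By (3), $\tilde\theta_k-\theta_0=H^{-1}\widehat{\mathbb E}_k[a_0\varepsilon]+o_P(n^{-1/2})$. Average over the $K$ folds and apply the central limit theorem to the bounded, centred, i.i.d. vectors $H^{-1}a_0(C_i)\varepsilon_i$. ∎

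**Proof of Corollary 9.** Let $V\sim\mathcal N(0,\Sigma)$ and $\tau=2\ln(4d_\theta/\zeta)$. By the Gaussian tail bound and a union bound, $V_j^2\le\tau\Sigma_{jj}$ for all $j$ with probability at least $1-\zeta/2$. Theorem 8 and the portmanteau theorem then give

$$\limsup_N\ \mathbb P\big(N|\tilde\theta-\theta_0|^2\ge\tau(1+\operatorname{tr}\Sigma)\big)\le\zeta/2.$$

Now use $\|f_{\tilde\theta}-f_0\|_2\le L|\tilde\theta-\theta_0|$. ∎

### A.4 The Rate of DML-CMR

**Proof of Proposition 10.** Let $\|\cdot\|_N$ be the empirical norm over the whole sample, with $\hat s$ and $\hat g$ standing for $\hat s_k$ and $\hat g_k$ on fold $k$. By the triangle inequality and (1),

$$\|\hat g(f_{\hat\theta}-f_0)\|_N\le2\|\hat s-\hat g(f_0)\|_N=O_P(r_N).$$

The last step uses $s_0=g_0(f_0)$ and the conditional Markov inequality.

Put $u=\hat\theta-\theta_0$. Pointwise, $|f_{\hat\theta}-f_0-\dot f_{\theta_0}^\top u|\le\omega(|u|)\,|u|$. By Lemma 7 and the law of large numbers for $a_0a_0^\top$,

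$$\|\hat g(f_{\hat\theta}-f_0)\|_N\ge\|a_0^\top u\|_N-o_P(1)|u|\ge\big(\sqrt{\lambda_{\min}(H)}-o_P(1)\big)|u|.$$

Combining the two displays proves the claim. The argument for $o_P$ is identical. ∎

### A.5 Empirical Risk Minimisation

We use two textbook inequalities (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9). Let $\sigma_i$ be independent fair signs. For i.i.d. $Z_i$ and a bounded class of functions $u$, symmetrisation gives

$$\mathbb E\sup_u\sum_i\big(\mathbb Eu(Z)-u(Z_i)\big)\le2\,\mathbb E\sup_u\sum_i\sigma_iu(Z_i).$$

For a bounded set of vectors $t$ and $\Lambda$-Lipschitz functions $\phi_i$, contraction gives

$$\mathbb E\sup_t\sum_i\sigma_i\phi_i(t_i)\le\Lambda\,\mathbb E\sup_t\sum_i\sigma_it_i.$$

**Proof of Lemma 6.** The empirical risk of $\hat h$ is at most that of $h_0$. Applying the two inequalities to the loss differences gives

$$\mathbb E[R(\hat h)-R(h_0)]\le2\Lambda\,\mathbb E\sup_{h\in\mathcal H^*}\frac1m\sum_i\sigma_ih(Z_i)\le\sqrt{2\pi}\,\Lambda\,\mathbb E\,G(2B).$$

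The last step is Jensen's inequality with $w_i=\sigma_i|w_i|$ and $\mathbb E|w_i|=\sqrt{2/\pi}$.

For $0<\delta\le2B$, multiplication by $\delta/(2B)$ maps $\mathcal H^*$ into its subset of functions with empirical norm at most $\delta$. This standard rescaling gives $G(2B)\le(2B/\delta)\,G(\delta)$. Hence $G(2B)\le B\delta_N$ whenever $\delta_N<2B$.

Since $G(2B)\le2B$ always, bounded convergence yields $\mathbb E\,G(2B)\to0$. The excess risk is nonnegative, so Markov's inequality finishes the proof. ∎
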